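# Instance-Optimal Inference with Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

How short can a valid confidence interval be when the instruments are many, weak, and of unequal strength? Existing answers assume a dense first stage, a sparse one, or a fixed distribution of coefficients. We answer the question for every first stage in the Gaussian linear IV model with known reduced-form covariance. First, we define an effective concentration parameter $\Lambda$, which depends on the magnitudes of the first-stage coefficients and on the confounding. Second, we propose RAIL, a randomized interval that learns its instrument from both the treatment and the outcome. For any slack $\epsilon>0$, we prove three results. (i) RAIL has finite-sample coverage at every parameter value. (ii) Its width is at most $2z_\alpha\sigma_u/(\sigma_e\sqrt\Lambda)$ with high probability, where $\Lambda$ is evaluated at sample size $(1-\epsilon)n$. (iii) No valid procedure can guarantee the same expression at sample size $(1+\epsilon)n$ over relabelings of the instruments and small perturbations of the parameters. Results (ii) and (iii) require only that $\Lambda$ exceed a constant that does not depend on the number of instruments. As a consequence, there are first stages that cannot be told from noise, and for which no two-stage estimator is uniformly consistent, although RAIL's width shrinks polynomially.

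## 1. Introduction

Birth cohorts, physician preferences and genetic variants supply many instruments, of which a few may be useful and most are not. Their joint strength is usually summarized by the concentration parameter $\lambda$, which the first-stage F-statistic estimates. With $d$ instruments, consistent estimation requires $\lambda\gg\sqrt d$ in the worst case (Mikusheva and Sun, 2022). The worst case says little about a given study: one relevant instrument among $d$ needs only $\lambda$ of order $\log d$.

Shukla and Basu (2026) ask for intervals that are valid, informative, and adaptive to both instrument strength and confounding. Their method, StAR, blends IV with OLS and covers when a bound on the OLS bias holds. With irrelevant instruments, that bound fails in large samples once the error correlation exceeds $1/\sqrt2$ in absolute value. By Dufour (1997), some such failure is unavoidable for an interval that is always bounded.

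Their diagnostic, however, contains two ideas that we pursue. Strength is measured by an e-value that pools unequal instruments. This e-value is scanned over candidate effects, so the outcome contributes to it. This suggests a precise form of their question: *for each first stage and each level of confounding, what is the shortest valid interval, and can one procedure attain it everywhere?*

**Our Proposal: RAIL.** First, we identify the right measure of strength. Let $\mu\in\mathbb R^d$ be the standardized first stage, so that $\lambda=\|\mu\|^2$, and let $\rho$ be the error correlation. Consider an oracle who knows $\mu$ up to order and signs, and observes it in Gaussian noise of variance $1-\rho^2$. The *effective concentration* $\Lambda$ is $\lambda$ minus this oracle's quadratic risk.

Second, we construct *Rank-Aggregated Instrument Learning* (RAIL). It ranks the instruments using a combination of treatment and outcome, pools neighboring ranks, and learns one weight per pool. It then inverts a just-identified Anderson–Rubin (AR) test.

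For Gaussian errors with known reduced-form covariance, we establish three results.

- *Coverage.* RAIL is valid in finite samples, with no restriction on strength or confounding (Theorem 3.1).
- *Oracle inequality and width.* The learned instrument is as strong as the oracle's instrument from a slightly smaller sample, up to an additive constant free of $d$ (Theorem 4.1). This gives the width bound once $\Lambda$ exceeds a constant (Theorem 4.2).
- *Optimality.* A local minimax bound matches this width, including its leading constant, up to an arbitrarily small fraction of the sample size (Theorem 4.3).

Section 5 shows that confounding can change the rate of convergence, and even whether the effect can be estimated at all. No diagnostic computed from the first stage alone can detect this.

*Table 1.* Guarantees with many instruments. The first and last rows refer to the Gaussian model with known reduced-form covariance.

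| Method | Coverage | Width shrinks when | Efficiency benchmark |
|---|---|---|---|
| AR, CLR | Finite-sample | $\lambda\gg\sqrt d$ | Rotation-invariant tests (CLR) |
| LIML | Asymptotic | $\lambda\gg\sqrt d$ | Rotation-invariant methods |
| Lasso IV | Asymptotic | Sparse, estimable first stage | Known first stage |
| Mixture scores | Asymptotic | Fixed coefficient distribution | Known distribution |
| StAR | Given a bias bound | Strong instruments | Best OLS–IV blend |
| **RAIL** | Finite-sample | $\Lambda\gg1$ at size $(1-\epsilon)n$ | Known magnitudes, every $\mu$ |

## 2. Problem Setup: Gaussian IV Regression

We observe $x,y\in\mathbb R^n$ and a fixed matrix $Z\in\mathbb R^{n\times d}$ of rank $d$, with
$$y=\beta x+u,\qquad x=Z\Pi+e.$$

**Assumption 2.1** (Errors). The pairs $(e_i,u_i)$ are i.i.d. centered Gaussian, with variances $\sigma_e^2,\sigma_u^2>0$ and correlation $\rho\in(-1,1)$. The covariance $\Omega$ of the reduced-form errors $(e_i,\beta e_i+u_i)$ is known.

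This is the standard model for weak-instrument optimality theory (Moreira, 2003; Andrews et al., 2006).

**Canonical form.** Let $\bar Z=Z(Z^\top Z)^{-1/2}$, $\beta_0=\Omega_{12}/\Omega_{11}$ and $\varsigma=\sqrt{\det\Omega}/\Omega_{11}$. Here $\beta_0$ is the limit of OLS under weak instruments. Define
$$X=\frac{\bar Z^\top x}{\sigma_e},\qquad Y=\frac{\bar Z^\top(y-\beta_0x)}{\varsigma\sigma_e},\qquad \mu=\frac{\bar Z^\top Z\Pi}{\sigma_e}.$$
Write $\beta=\beta_0+\varsigma\tan\theta$ with $|\theta|<\pi/2$, and set $r=\mu/\cos\theta$. Then $\sin\theta=-\rho$ and $\varsigma/\cos\theta=\sigma_u/\sigma_e$. The sufficient statistics $X$ and $Y$ are independent, with
$$X\sim N(r\cos\theta,I_d),\qquad Y\sim N(r\sin\theta,I_d).\tag{1}$$
We use $(\theta,r)$ as the parameter, and write $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

The order and signs of the instruments are a matter of coding. Let $\mathbb G$ be the group of signed permutations of $\mathbb R^d$. We call its elements *relabelings*.

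**Definition 2.2** (Effective concentration). Let $R=gr$ with $g$ uniform on $\mathbb G$, and let $\zeta\sim N(0,I_d)$ be independent of $g$. Define
$$\mathcal I(r)=\mathbb E\big\|\mathbb E[R\mid R+\zeta]\big\|^2,\qquad \Lambda_s=(1-\rho^2)\,\mathcal I(\sqrt s\,r),\qquad W_s=\frac{2z_\alpha\,\sigma_u}{\sigma_e\sqrt{\Lambda_s}}.$$

Replacing $r$ by $\sqrt s\,r$ corresponds to having $sn$ observations with the same $Z^\top Z/n$. Thus $W_s$ is the benchmark width at sample size $sn$.

*Remark 2.3* (Strength as e-value growth). Let $K(s)$ be the Kullback–Leibler divergence of $\sqrt sR+\zeta$ from $\zeta$. It is the largest expected log e-value against irrelevance under this mixture (Grünwald et al., 2024). Appendix B.1 gives $\mathcal I(\sqrt s\,r)=2sK'(s)$. So effective strength is the rate at which evidence of relevance grows with the sample.

The next result bounds $\mathcal I$ by one-dimensional integrals. With $\varphi$ the standard normal density, put
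$$f_r(t)=\frac1{2d}\sum_{k=1}^d\big[\varphi(t-r_k)+\varphi(t+r_k)\big],$$
$$\mathcal I^{\rm sep}(r)=d\int\Big(t+\frac{f_r'(t)}{f_r(t)}\Big)^2f_r(t)\,dt,\qquad D(r)=d\,\mathrm{KL}(f_r\|\varphi).$$

**Proposition 2.4** (Explicit bounds). *For all $d$, all $r\in\mathbb R^d$ and all $\epsilon\in(0,1)$:*

*(a) $\|r\|^4/(\|r\|^2+d)\le\mathcal I^{\rm sep}(r)\le\mathcal I(r)\le\|r\|^2$.*

*(b) $2D(r)\le\mathcal I(r)\le512\,\epsilon^{-1}D(\sqrt{1+\epsilon}\,r)$.*

*(c) If $\max_k|r_k|\le M$, then $\mathcal I(r)\le\mathcal I^{\rm sep}(\sqrt{1+\epsilon}\,r)+C_M/\epsilon$, where $C_M$ depends only on $M$.*

Part (a) gives $\lambda^2/\{\lambda+d(1-\rho^2)\}\le\Lambda_1\le\lambda$. The left side is the many-instrument precision of LIML when $d/n\to0$ (Bekker, 1994). The right side is the precision when the optimal instrument is known.

**The inference problem.** We seek an interval that covers at every $(\theta,r)$ and has width close to $W_1$, without knowing $r$ or $\rho$.

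## 3. Coverage-Preserving Instrument Learning

### 3.1. Directional Splitting

For an angle $\psi$, let
$$T_\psi=X\cos\psi+Y\sin\psi,\qquad S_\psi=Y\cos\psi-X\sin\psi.$$
These vectors are independent, with identity covariance and means $r\cos(\theta-\psi)$ and $r\sin(\theta-\psi)$. When $\psi$ is near $\theta$, the vector $T_\psi$ shows which instruments matter, and $S_\psi$ locates $\theta$. We therefore split $T_\psi$ and keep $S_\psi$ whole.

Fix $\gamma\in(0,1/10]$ and let $(p_1,p_2,p_3)=(1-2\gamma,\gamma,\gamma)$. Draw independent $\zeta^{(1)},\zeta^{(2)},\zeta^{(3)}\sim N(0,I_d)$ and set
$$T^{(k)}=T_\psi+\frac{\zeta^{(k)}}{\sqrt{p_k}}-\sum_{i=1}^3\sqrt{p_i}\,\zeta^{(i)}.\tag{2}$$
The three copies are independent. Each has the mean of $T_\psi$, and $T^{(k)}$ has covariance $I_d/p_k$.

Let $w$ be any unit vector computed from $T^{(1)}$ and $T^{(2)}$. To test $\theta=\phi$, we use
$$A_\psi(\phi)=\frac{\langle w,S_\psi\rangle\cos(\phi-\psi)-\langle w,T^{(3)}\rangle\sin(\phi-\psi)}{\sqrt{\cos^2(\phi-\psi)+\gamma^{-1}\sin^2(\phi-\psi)}}.\tag{3}$$

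### 3.2. Coverage Guarantee

Angles are compared modulo $\pi$. Let $N=\lceil\pi/\gamma\rceil$, draw $U$ uniformly on $[0,\pi)$, and set $\psi_l=U+l\pi/N$ for $l=1,\dots,N$. Let $\psi(\phi)$ be the grid point nearest to $\phi$. Define
$$\mathcal C=\Big\{\phi\in(-\tfrac\pi2,\tfrac\pi2):\ |A_{\psi(\phi)}(\phi)|\le z_{(1-\gamma)\alpha},\ \ \max_l|A_{\psi_l}(\phi)|\le z_{\gamma\alpha/N}\Big\}.\tag{4}$$
The first condition provides precision. The second removes distant values. The reported interval $\mathrm{CI}$ is the convex hull of $\{\beta_0+\varsigma\tan\phi:\phi\in\mathcal C\}$.

**Theorem 3.1** (Coverage). *Under Assumption 2.1, for every rule for $w$ and every $(\theta,r)$, we have $\mathbb P(\beta\in\mathrm{CI})\ge1-\alpha$. If $\Omega$ is replaced by the residual covariance matrix and $n>d+3$, the coverage is at least $1-\alpha-\sqrt{5d/\{4(n-d-3)\}}$.*

## 4. Data-Driven Weights via Rank Blocks

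### 4.1. The RAIL Instrument

The rule takes two vectors $T,T'\in\mathbb R^d$. Rank the coordinates by decreasing $|T_k|$. For $b=0,1,\dots$, *block $b$* consists of the coordinates whose rank $i$ satisfies
$$d(1+\gamma)^{-b-1}<i\le d(1+\gamma)^{-b}.$$
Empty blocks are ignored. If block $b$ has size $n_b$, let $\chi_b$ be the unit vector with entries $\operatorname{sign}(T_k)/\sqrt{n_b}$ on the block and zero elsewhere. Set
$$\hat a_b=\langle\chi_b,T'\rangle,\qquad w(T,T')\propto\sum_b\hat a_b\,\mathbf 1\{|\hat a_b|\ge b^{1/3}\}\,\chi_b,\qquad\|w\|=1.\tag{5}$$
Block $0$ is always kept, so $w$ is defined almost surely.

### 4.2. Main Guarantees: Oracle Inequality, Width, and Optimality

The first result compares the strength of the learned instrument with the oracle's.

**Theorem 4.1** (Oracle inequality). *For $\gamma\in(0,1/10]$ and $\delta\in(0,1)$, there is $C=C(\gamma,\delta)$ with the following property. Let $d\ge1$ and $r\in\mathbb R^d$. Let $T\sim N(r,I_d)$ and $T'\sim N(r,\sigma^2I_d)$ be independent, with $\sigma^2\le1/\gamma$. If $\mathcal I(\sqrt{1-3\gamma}\,r)\ge C$, then with probability at least $1-\delta$,*
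$$\langle w(T,T'),r\rangle^2\ \ge\ \mathcal I(\sqrt{1-3\gamma}\,r).$$

In particular, the inequality holds for every $r$ after subtracting $C$ on the right. There are up to about $\gamma^{-1}\log d$ blocks, and a direct analysis pays for each of them. We avoid this cost by averaging the oracle's rule from a smaller sample, given the larger sample. By hypercontractivity, the averaged rule puts almost no weight on coordinates that are large only because of noise.

The second result turns this into a bound on the width.

**Theorem 4.2** (Width). *Fix $\alpha,\epsilon,\delta\in(0,1)$. Choose $\gamma\in(0,1/10]$ small enough that*
$$(1+\gamma)(1-\epsilon)\,z_{(1-\gamma)\alpha}^2<(1-6\gamma)\,z_\alpha^2.\tag{6}$$
*There is $C=C(\alpha,\epsilon,\gamma,\delta)$ such that, under Assumption 2.1, whenever $\Lambda_{1-\epsilon}\ge C$, Algorithm 1 satisfies*
$$\mathbb P\big(|\mathrm{CI}|\le W_{1-\epsilon}\big)\ge1-\delta.$$

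The third result is the converse. Keep $Z$ and $\Omega$ fixed. Let $\mathcal N_\epsilon(\theta,r)$ be the set of parameters $(\theta',\sqrt t\,gr)$ with
$$g\in\mathbb G,\qquad 1\le t\le1+\epsilon,\qquad|\beta'-\beta|\le\epsilon\,\sigma_u/\sigma_e,$$
where $\beta'=\beta_0+\varsigma\tan\theta'$. Below, $\Lambda_s$, $W_s$ and $\sigma_u$ are evaluated at the center $(\theta,r)$, and $|\cdot|$ is Lebesgue measure.

**Theorem 4.3** (Optimality). *For $\alpha,\epsilon\in(0,1)$ there are $c,C>0$, depending only on $\alpha$ and $\epsilon$, with the following property. Under Assumption 2.1, let $\mathrm{CS}$ be any confidence set with coverage at least $1-\alpha$ on $\mathcal N_\epsilon(\theta,r)$. It may be randomized and may depend on $(\theta,r)$.*

*(a) If $\Lambda_1\ge C$, then $\mathbb P(|\mathrm{CS}|>W_{1+\epsilon})\ge c$ at some point of $\mathcal N_\epsilon(\theta,r)$.*

*(b) For every $(\theta,r)$, at some point $(\theta,gr)$,*
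$$\mathbb P\Big(|\mathrm{CS}|\ge c\,\frac{\sigma_u}{\sigma_e}\min\big\{1,\Lambda_{1+\epsilon}^{-1/2}\big\}\Big)\ge c.$$

So, when the effective concentration is large, the width that can be guaranteed with probability near one lies between $W_{1+\epsilon}$ and $W_{1-\epsilon}$. Knowing all the magnitudes $|r_k|$ is then worth only an arbitrarily small fraction of the sample. Part (b) shows that a large effective concentration is also necessary for a short interval. None of the constants depends on $n$, $d$, $\Pi$ or $\rho$.

**Algorithm 1** Rank-Aggregated Instrument Learning (RAIL)

1. Input the data, $\Omega$, $\alpha$ and $\gamma$. Compute $X$ and $Y$, and draw the grid $\psi_1,\dots,\psi_N$.
2. For each grid point $\psi$, split $T_\psi$ by (2).
3. For each $\psi$, compute $w=w\big(\sqrt{1-2\gamma}\,T^{(1)},\sqrt{1-2\gamma}\,T^{(2)}\big)$ by (5), and $A_\psi$ by (3).
4. **Return** $\mathrm{CI}$ from (4).

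**Computational complexity.** Given $X$ and $Y$, the instruments require $N$ sorts, at total cost $O(\gamma^{-1}d\log d)$. Within each grid cell, every condition in (4) is a quadratic inequality in $\beta$. No search over $\beta$ is needed.

## 5. Rare and Weak Instruments

Call an estimator *two-stage* if it has the form $\hat\beta=\langle\omega,y\rangle+\omega_0$, where $\omega$ and $\omega_0$ depend only on $(Z,x,\Omega)$ and on independent randomization. This class contains 2SLS, jackknife IV, and split-sample IV. It also contains IV with any first stage learned from $(Z,x)$.

Fix $\Omega$, $\vartheta\in(0,1)$ and $q>0$, and let $d\to\infty$. Suppose that $\lfloor d^{1-\vartheta}\rfloor$ entries of $\mu$ have magnitude $\sqrt{2q\log d}$ and the rest are zero. Define
$$\kappa(\vartheta,q)=\begin{cases}1-2\vartheta+2q,&q\le\vartheta/3,\\ 1-(\vartheta+q)^2/(4q),&\vartheta/3\le q\le\vartheta,\\ 1-\vartheta,&q\ge\vartheta.\end{cases}$$
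The curve $\kappa=0$ is the detection boundary of Ingster (1997) and Donoho and Jin (2004).

**Corollary 5.1** (Confounding changes the rate). *In this model, under Assumption 2.1, let $\kappa^*=\kappa\big(\vartheta,q/(1-\rho^2)\big)$.*

*(a) $\Lambda_1=d^{\kappa^*+o(1)}$. For $0<\kappa'<\kappa^*$, RAIL with small enough $\gamma$ has width $O_P(d^{-\kappa'/2})$.*

*(b) Suppose a two-stage estimator has error $O_P(d^{-\kappa'/2})$, with $\kappa'>0$, at two distinct values of $\beta$ and uniformly over relabelings of $\mu$. Then $\kappa'\le\kappa(\vartheta,q)$.*

*(c) If $\kappa(\vartheta,q)<0$, no two-stage estimator is consistent at two distinct values of $\beta$ uniformly over relabelings. Moreover, under a random relabeling, the law of $x$ is within $o(1)$ in total variation of its law at $\Pi=0$.*

The exponent $\kappa$ is strictly increasing for $q<\vartheta$. So whenever $q<\vartheta$, $\rho\ne0$ and $\kappa^*>0$, two-stage estimators lose a power of $d$.

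For example, take $\vartheta=0.7$ and $q=0.15$, so that $\kappa=-0.1$ and the first stage is undetectable. If $\rho^2=1/2$, RAIL attains any polynomial rate slower than $d^{-1/12}$. If $|\rho|=0.9$, it attains any polynomial rate slower than $d^{-0.15}$, which is the rate for a known first stage up to a logarithm.

The AR and CLR sets do not shrink in this example. By rotation invariance, they behave as under a flat vector of the same norm. For that vector, $D\le d\{\cosh(\|r\|^2/d)-1\}\to0$, also after rescaling by a constant. Proposition 2.4(b) and Theorem 4.3(b) then apply.

## 6. Discussion, Limitations, and Open Problems

*1. The slack is in sample size.* The ratio $W_{1-\epsilon}/W_{1+\epsilon}$ can be large, as in Section 5, where a little more data changes the rate. The theorems match sample sizes and need not match widths at the same $n$.

*2. The model is Gaussian and homoskedastic.* The width results assume known $\Omega$. The coverage bound for estimated $\Omega$ is useful only when $d\ll n$.

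*3. The benchmark depends on the basis.* It treats the whitened instruments as exchangeable up to sign. Known signs or other side information can give shorter intervals.

*4. Practical tuning remains open.* RAIL is randomized, our constants are large and not optimized, and we report no simulations. As Dufour's theorem requires, RAIL is unbounded with probability at least $1-\alpha$ when $\Pi=0$.

## References

Andrews, D. W. K., Moreira, M. J., and Stock, J. H. (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica*, 74:715–752.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, 62:657–681.

Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 80:2369–2429.

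Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Annals of Statistics*, 15:513–540.

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 15:1013–1022.

Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory*, 25:793–805.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32:962–994.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 65:1365–1387.

Duncan, T. E. (1970). On the calculation of mutual information. *SIAM Journal on Applied Mathematics*, 19:215–220.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series*, 57:266–275.

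Grünwald, P., de Heide, R., and Koolen, W. M. (2024). Safe testing. *Journal of the Royal Statistical Society B*, 86:1091–1128.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics*, 26:37–51.

Ignatiadis, N., Saha, S., Sun, D. L., and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association*, 118:987–999.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37:1647–1684.

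Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: Splitting a single data point. *Journal of the American Statistical Association*, 120:135–146.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields*, 173:859–929.

Lindsay, B. G. (1985). Using empirical partially Bayes inference for increased efficiency. *Annals of Statistics*, 13:914–931.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*, 89:2663–2686.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica*, 71:1027–1048.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12:211–227.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Shukla, A. and Basu, D. (2026). Adaptive inference with weak instruments. *International Conference on Machine Learning*, PMLR 306.

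Zhao, Q., Chen, Y., Wang, J., and Small, D. S. (2019). Powerful three-sample genome-wide design and robust statistical inference in summary-data Mendelian randomization. *International Journal of Epidemiology*, 48:1478–1492.

Zhao, S. D., Cai, T. T., and Li, H. (2017). Optimal detection of weak positive latent dependence between two sequences of multiple tests. *Journal of Multivariate Analysis*, 160:169–184.

# Appendix

## A. Related Work

**Many weak instruments.** Andrews et al. (2006) and Chioda and Jansson (2009) study optimality under rotation invariance, where only $\lambda$ matters. Belloni et al. (2012) attain the known-first-stage bound when a sparse first stage can be estimated consistently. The benchmark $\Lambda$ covers these regimes and those between them. The vectors $S_\psi$ and $T_\psi$ are those of Moreira (2003).

**Efficient scores with incidental parameters.** The closest earlier work treats (1) as an errors-in-variables model. Weighting by the posterior mean of the nuisance parameter, given its sufficient statistic, goes back at least to Lindsay (1985). Bickel and Ritov (1987) construct efficient estimators for a fixed unknown mixing distribution. Zhao et al. (2019) apply this weighting in Mendelian randomization. To our knowledge, earlier results do not give a sharp bound and an attaining procedure uniformly over first stages, down to information of constant order.

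**Compound decisions.** The oracle in Definition 2.2 is a signed version of the permutation-invariant oracle of Hannan and Robbins (1955). Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) compare it with coordinatewise rules. Regret bounds such as those of Jiang and Zhang (2009) contain powers of $\log d$, and some growth of the additive regret is unavoidable (Polyanskiy and Wu, 2021). Theorem 4.1 removes the dependence on $d$ by giving the oracle slightly less data. Zhao et al. (2017) showed, in a different testing problem, that a second sequence can reveal signals that are undetectable in the first.

**Borrowed tools.** Equation (2) is Gaussian data fission (Leiner et al., 2025). Learning a denoiser from a held-out replicate appears in Ignatiadis et al. (2023). Geometric blocks for monotone sequences are due to Birgé (1987). Identity (8) below is that of Duncan (1970). Perturbing the signal-to-noise ratio to gain concentration is standard in Bayesian matrix estimation (Lelarge and Miolane, 2019). Step 1 of Appendix B.6 is Borel's growth lemma.

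## B. Proofs

### B.1. Notation and Basic Identities

Let $R$ be as in Definition 2.2, and let $\xi_s=sR+B_s$ for an independent Brownian motion $B$ in $\mathbb R^d$. Define
$$L_s(x)=\mathbb E\exp\big(\langle R,x\rangle-s\|r\|^2/2\big),\qquad m_s=\nabla\log L_s(\xi_s),\qquad j(s)=\mathbb E\|m_s\|^2.$$
The function $\log L_s$ is convex and $\mathbb G$-invariant. The process $m_s$ is the posterior mean of $R$ given the path up to time $s$, so it is a bounded continuous martingale. Hence $j$ is continuous, nondecreasing and bounded, and
$$\mathcal I(\sqrt s\,r)=s\,j(s).\tag{7}$$
Since $\partial_sL_s+\frac12\Delta L_s=0$, Itô's formula gives
$$d\log L_s(\xi_s)=\langle m_s,d\xi_s\rangle-\tfrac12\|m_s\|^2ds,\qquad K(s)=\mathbb E\log L_s(\xi_s)=\tfrac12\int_0^sj(t)\,dt.\tag{8}$$
By invariance, the expectations defining $j$ and $K$ do not change if we condition on $R=r$.

Let $P_{s,h}$ be the law of $(\sqrt sR+\zeta,\ h\sqrt sR+\zeta')$, with independent standard Gaussian noises. Rotating the pair shows that its divergence from $N(0,I_{2d})$ is $K(s+sh^2)$. The chain rule then gives
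$$\mathrm{KL}(P_{s,h}\|P_{s,0})=K(s+sh^2)-K(s).\tag{9}$$

### B.2. Proof of Proposition 2.4 (Explicit Bounds)

**Part (a).** The Bayes risk for estimating $R$ from $R+\zeta$ is $\|r\|^2-\mathcal I(r)$. By Tweedie's formula, the best coordinatewise rule has risk $\|r\|^2-\mathcal I^{\rm sep}(r)$. The best multiple of the observation has risk $d\|r\|^2/(\|r\|^2+d)$. These three risks are nonnegative and in increasing order.

**Part (b).** By (8) and monotonicity of $j$,
$$2K(1)\le\mathcal I(r)\le2K(1+\epsilon)/\epsilon.$$
It therefore suffices to prove $D(r)\le K(1)\le256D(r)$ for every $r$. The first inequality is superadditivity of divergence from a product measure. We prove the second in three steps.

**Step 1: A dilution inequality.** Let $L=dP_*/dP_0$ and $P=pP_1+(1-p)P_2$. Suppose that $L$ is stochastically at least as large under $P_1$ as under $P_*$, and at least as large under $P_2$ as under $P_0$. We claim that
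$$\mathrm{KL}(P\|P_0)\ge\tfrac12p^2\,\mathrm{KL}(P_*\|P_0).\tag{10}$$
For $t\ge-1$, put
$$\Upsilon(t)=(1+t)\log(1+t)-t=t^2\int_0^1\frac{1-a}{1+at}\,da.$$
The integral shows that $\Upsilon(pt)\ge p^2\Upsilon(t)$ for $t\ge0$, and that $\Upsilon(pt)\ge p^2t^2/2\ge p^2\Upsilon(t)/2$ for $t<0$. The function $1-p+pL$ has mean one under $P_0$. Gibbs' inequality and the stochastic ordering give
$$\mathrm{KL}(P\|P_0)\ge\mathbb E_P\log(1-p+pL)\ge\mathbb E_{P_0}\Upsilon\big(p(L-1)\big)\ge\tfrac12p^2\,\mathbb E_{P_0}\Upsilon(L-1).$$
This is (10).

**Step 2: An i.i.d. vector that dominates $r$.** Let $r_{(1)}\ge\dots\ge r_{(d)}$ be the sorted magnitudes. Take i.i.d. uniform variables $U_k$ on $(0,1)$, and let $\tilde r_k=\pm r_{(\lceil dU_k/4\rceil)}$ with independent random signs. Let $\tilde f$ be the density of $\tilde r_1+\zeta_1$.

Let $E$ be the event that the $k$-th smallest $U_i$ is at most $4k/d$ for every $k$. By Chernoff's bound,
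$$\mathbb P(E^c)\le\sum_{k<d/4}\mathbb P\big(\mathrm{Bin}(d,4k/d)<k\big)\le\sum_{k\ge1}e^{-9k/8}<\tfrac12.$$
On $E$, the sorted magnitudes of $\tilde r$ dominate those of $r$.

**Step 3: Two applications of (10).** The function $L_1(x)$ is invariant and nondecreasing in each $|x_k|$. Also, $|t+\zeta_1|$ is stochastically increasing in $|t|$. So (10) applies to the law of $\tilde r+\zeta$, split according to $E$, with $P_*$ the law of $R+\zeta$. It gives $d\,\mathrm{KL}(\tilde f\|\varphi)\ge K(1)/8$.

Next, $f_r$ is a mixture of $\tilde f$, with weight $1/4$, and another Gaussian location mixture. Applying (10) with $P_1=P_*=\tilde f$ gives $\mathrm{KL}(f_r\|\varphi)\ge\mathrm{KL}(\tilde f\|\varphi)/32$. Together, these yield $K(1)\le256D(r)$.

**Part (c).** We use Theorem 1.2(3) of Han and Niles-Weed (2024). It implies the following. If $P_1,\dots,P_d$ have pairwise $\chi^2$-divergences at most $H$, then their uniform permutation mixture has $\chi^2$-divergence at most $(1+H)^{1+H}-1$ from $(d^{-1}\sum_kP_k)^{\otimes d}$.

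Take $P_k$ to be the law of $\pm\sqrt{1+\epsilon}\,r_k+\zeta_1$ with a random sign. Then $H$ depends only on $M$. The corresponding Kullback–Leibler divergence is $K(1+\epsilon)-D(\sqrt{1+\epsilon}\,r)$, so this difference is at most some $C_M/2$.

Put $j^{\rm sep}(s)=\mathcal I^{\rm sep}(\sqrt s\,r)/s$. It is nondecreasing and at most $j(s)$. By (8) and its analogue for the i.i.d. prior,
$$C_M\ge\int_0^{1+\epsilon}(j-j^{\rm sep})\ge\epsilon\,\{j(1)-j^{\rm sep}(1+\epsilon)\}.\qquad\square$$

### B.3. Proof of Theorem 3.1 (Coverage)

Condition on the grid and fix a grid point $\psi$. The vector $w$ is independent of $(S_\psi,T^{(3)})$. Given $w$, the numerator of $A_\psi(\theta)$ is Gaussian with mean zero, and the denominator is its standard deviation. So $A_\psi(\theta)\sim N(0,1)$. A union bound gives
$$\mathbb P(\theta\notin\mathcal C)\le(1-\gamma)\alpha+N\cdot\gamma\alpha/N=\alpha.$$

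Now let $\hat\Omega$ be the residual covariance matrix, with $\nu=n-d$ degrees of freedom. It is independent of $\bar Z^\top[x,y]$. Given $\hat\Omega$, compare the true law of $\bar Z^\top[x,y]$ with the law that has the same mean and row covariance $\hat\Omega$. Under the second law, the plug-in interval covers with probability at least $1-\alpha$.

Let $G=\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}$. The divergence of the second law from the first is $\frac d2(\operatorname{tr}G-2-\log\det G)$. We have $\mathbb E\operatorname{tr}G=2$, and $\nu^2\det G$ is a product of independent $\chi^2_\nu$ and $\chi^2_{\nu-1}$ variables. By Jensen's inequality, the mean divergence is at most
$$\frac d2\log\frac{\nu^2}{(\nu-2)(\nu-3)}\le\frac{5d}{2(\nu-3)}.$$
Pinsker's inequality completes the proof. $\square$

### B.4. Proof of Theorem 4.1 (Oracle Inequality)

Write $T=r+\zeta$ and $j_0=j(1-3\gamma)$. We first construct a comparison vector, which is used only in the analysis.

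**Lemma B.1** (Smoothed oracle). *If $j_0>0$, there are a number $J\ge j_0$, a vector $v=v(T)$ and a scalar $V=V(T)$ with the following properties.*

*(i) $v(gx)=gv(x)$ for all $g\in\mathbb G$. Moreover, $v_kT_k\ge0$, and $|T_k|>|T_l|$ implies $|v_k|\ge|v_l|$.*

*(ii) $2\langle v,r\rangle-\|v\|^2\ge V$, where $\mathbb EV=J$ and $\operatorname{Var}V\le36J^2/(\gamma^2j_0)$.*

*(iii) $\mathbb E\sum_kv_k^2\,\mathbf 1\{|\zeta_k|\ge t\}\le Je^{-\gamma t^2/4}$ for all $t\ge0$.*

*Proof.* Condition on $R=r$, and identify $T=\xi_1$ and $\zeta=B_1$. Let $s_0=1-3\gamma$ and $F(s)=K(s)-K(s_0)$. Since $F'=j/2$,
$$\int_{1-2\gamma}^{1-\gamma}\frac{j(s)}{F(s)^2}\,ds\le\frac2{F(1-2\gamma)}\le\frac4{\gamma j_0}.$$
So some $s_1\in[1-2\gamma,1-\gamma]$ satisfies $j(s_1)/F(s_1)^2\le4/(\gamma^2j_0)$. Write $\operatorname{avg}$ for the average over $s\in[s_0,s_1]$, and set
$$J=\operatorname{avg}j(s)=\frac{2F(s_1)}{s_1-s_0},\qquad v=\operatorname{avg}\mathbb E[m_s\mid T].$$

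*Property (i).* Given $T=x$, we have $\xi_s\sim N(sx,s(1-s)I_d)$. Hence, with $\zeta'$ standard Gaussian,
$$\mathbb E[m_s\mid T=x]=s^{-1}\nabla_x\,\mathbb E\log L_s\big(sx+\sqrt{s(1-s)}\,\zeta'\big).$$
So $v$ is the gradient of a convex invariant function. It is therefore equivariant and satisfies $\langle v(x)-v(gx),x-gx\rangle\ge0$. A sign flip gives $v_k(x)x_k\ge0$. A transposition gives $(v_k(x)-v_l(x))(x_k-x_l)\ge0$. Apply the latter at $x=|T|$, the vector of magnitudes.

*Property (ii).* Let $\tilde V=\operatorname{avg}(2\langle m_s,r\rangle-\|m_s\|^2)$. By (8),
$$\tilde V=\frac2{s_1-s_0}\Big[\log L_{s_1}(\xi_{s_1})-\log L_{s_0}(\xi_{s_0})-\int_{s_0}^{s_1}\langle m_s,dB_s\rangle\Big].$$
Thus $\mathbb E\tilde V=J$. Each of the three terms in brackets has variance at most $j(s_1)$. This follows from the Gaussian Poincaré inequality for the first two, and from Itô's isometry for the third. Therefore
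$$\operatorname{Var}\tilde V\le9J^2j(s_1)/F(s_1)^2\le36J^2/(\gamma^2j_0).$$
Take $V=\mathbb E[\tilde V\mid T]$ and use the concavity of $m\mapsto2\langle m,r\rangle-\|m\|^2$.

*Property (iii).* We use Gaussian hypercontractivity (Nelson, 1973). If $(G,G')$ is standard bivariate normal with correlation $\sqrt s$, then $\|\mathbb E[f(G)\mid G']\|_{1+1/s}\le\|f(G)\|_2$.

Fix $k$ and $s\le1-\gamma$, and condition on $(\zeta_l)_{l\ne k}$. Apply this inequality with $G=B_{s,k}/\sqrt s$, $G'=\zeta_k$, and $f(G)$ the conditional mean of $m_{s,k}$ given $G$. Hölder's and Jensen's inequalities yield
$$\mathbb E\Big[\mathbb E[m_{s,k}\mid T]^2\,\mathbf 1\{|\zeta_k|\ge t\}\Big]\le\mathbb E[m_{s,k}^2]\ \mathbb P(|\zeta_k|\ge t)^{\frac{1-s}{1+s}}\le\mathbb E[m_{s,k}^2]\,e^{-\gamma t^2/4}.$$
Sum over $k$ and apply Jensen's inequality to the average over $s$. $\square$

*Proof of Theorem 4.1.* It suffices to show that the failure probability tends to zero along every sequence of problems with $j_0\to\infty$. The symbols $O_P$ and $o_P$ refer to such a sequence.

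Fix $\delta'>0$, and choose $\eta\in(0,1/2)$ with
$$\frac{(1-\eta)^4}{(1+\gamma)(1+\eta^2)}>1-\gamma.\tag{11}$$
Put $t_b=\sqrt{b\log(1+\gamma)}$. We use a cutoff $b_0\ge1$ that depends only on $(\gamma,\eta,\delta')$. We take it large enough for Steps 1 and 2, and large enough that
$$b^{1/4}\le\eta\,b^{1/3}\quad\text{and}\quad16\,b^{1/3}\le\eta\,t_b\qquad\text{for all }b\ge b_0.\tag{12}$$

**Step 1: High blocks contain large observations.** Let $x_b=(1+\gamma)^{-b}=e^{-t_b^2}$. A nonempty block has $dx_b\ge1$. For large $b$,
$$\mathbb P(|T_k|\ge t_b)\ge\mathbb P(|\zeta_k|\ge t_b)\ge x_b^{2/3}\ge2x_b.$$
The count $Q_b=\#\{k:|T_k|\ge t_b\}$ has variance at most its mean. By Chebyshev's inequality,
$$\mathbb P(Q_b<dx_b)\le4/\mathbb EQ_b\le4x_b^{1/3}.$$
This is summable in $b$. So, with probability at least $1-\delta'$,
$$|T_k|\ge t_b\quad\text{for every }k\text{ in block }b\text{ and every }b\ge b_0.\tag{13}$$

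**Step 2: Block strengths concentrate.** Let $a_b=\langle\chi_b,r\rangle$. Given $|T|$, the signs of the $T_k$ are independent. The variable $r_k\operatorname{sign}(T_k)$ has conditional mean $\bar r_k=|r_k|\tanh|r_kT_k|\ge0$ and conditional variance $r_k^2\operatorname{sech}^2(r_kT_k)\le T_k^{-2}$. Define
$$\bar a_b=\mathbb E\big[a_b\,\big|\,|T|\big]=n_b^{-1/2}\sum_{k\in\text{block }b}\bar r_k.$$

On (13), for $b\ge b_0$, the conditional probability that $|a_b-\bar a_b|>b^{1/4}$ is at most $t_b^{-2}b^{-1/2}=O(b^{-3/2})$. Also $\hat a_b-a_b\sim N(0,\sigma^2)$. Hence, with probability at least $1-2\delta'$, both (13) and the following hold:
$$|a_b-\bar a_b|\le b^{1/4}\quad\text{and}\quad|\hat a_b-a_b|\le b^{1/4}\qquad\text{for all }b\ge b_0.\tag{14}$$
From Step 4 onward, we work on this event.

For $b<b_0$, a nonempty block has $n_b\ge\frac12\gamma d(1+\gamma)^{-b_0}$. The quantity $\mathbb E[r_k^2\operatorname{sech}^2(r_kT_k)]$ is the Bayes risk for the prior $\pm r_k$, so it is at most one. Thus $\mathbb E(a_b-\bar a_b)^2\le d/n_b=O(1)$. It follows that
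$$\sum_{b<b_0}\big[(a_b-\bar a_b)^2+(\hat a_b-a_b)^2\big]=O_P(1).\tag{15}$$

**Step 3: Rounding the oracle to blocks.** Let $v_{(1)}\ge\dots\ge v_{(d)}$ be the magnitudes $|v_k|$. By Lemma B.1(i), they depend only on $|T|$ and are ordered as the $|T_k|$ are. Let $i_b$ be the smallest rank in block $b$, and put $c_b=\sqrt{n_b}\,v_{(i_b)}$.

Every rank in block $b$ is less than $(1+\gamma)i_b$. So the blocks with $i_b\le i$ contain at most $(1+\gamma)i$ coordinates in total. With $v_{(d+1)}=0$, summation by parts gives
$$\sum_bc_b^2\le\sum_{i=1}^d(1+\gamma)\,i\,\big(v_{(i)}^2-v_{(i+1)}^2\big)=(1+\gamma)\|v\|^2.$$
Take the conditional expectation of Lemma B.1(ii) given $|T|$. The conditional mean of $V$ is $J(1+o_P(1))$. Since $\bar r_k\ge0$,
$$J(1+o_P(1))\le2\sum_k|v_k|\bar r_k-\|v\|^2\le\sum_b\Big(2c_b\bar a_b-\frac{c_b^2}{1+\gamma}\Big).\tag{16}$$
Each term in the last sum is at most $(1+\gamma)\bar a_b^2$, and also at most $2c_b\bar a_b$.

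**Step 4: Weak blocks contribute little.** Call a block $b\ge b_0$ *strong* if $\bar a_b\ge2b^{1/3}$, and *weak* otherwise. Call it *noisy* if at least half of its coordinates have $|\zeta_k|\ge t_b/2$.

Suppose block $b\ge b_0$ is not noisy. By (13), at least half of its coordinates have $|r_k|\ge t_b/2$, and hence $\bar r_k\ge t_b/4$. By (12),
$$\bar a_b\ge t_b/8\ge2b^{1/3}/\eta.\tag{17}$$
In particular, such a block is strong.

For a weak block $b$, let $b^+$ be the block that contains rank $i_b-1$. If $i_b=1$, then $n_b=1$, and we set $b^+=b$. In all cases $n_b\le6n_{b^+}$. To see this, let $\ell$ be the length of the rank interval that defines block $b+1$, so that $n_b\le(1+\gamma)\ell+1$. If $\ell<1$, then $n_b\le3$. If $\ell\ge1$, then $b^+=b+1$ and $n_{b^+}\ge\ell/2$.

*Case 1: $b^+$ is noisy.* Every coordinate of $b^+$ has $|v_k|\ge v_{(i_b)}$, and $t_{b^+}\ge t_b$. Therefore
$$c_b^2\le12\sum_kv_k^2\,\mathbf 1\{|\zeta_k|\ge t_b/2\}.$$
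By Lemma B.1(iii), the right side has mean at most $12Je^{-\gamma t_b^2/16}$. We have $\bar a_b<2b^{1/3}$, and $\sum_bb^{1/3}e^{-\gamma t_b^2/32}<\infty$. So the sum of $c_b\bar a_b$ over these blocks is $O_P(\sqrt J)$.

*Case 2: $b^+$ is not noisy.* By (17), $b^+$ is strong, so $b^+\ne b$, and $\bar a_b\le\eta\,\bar a_{b^+}$. The map $b\mapsto b^+$ is injective on these blocks. Their total $\sum\bar a_b^2$ is thus at most $\eta^2$ times the total over strong blocks.

Let $\Sigma$ be the sum of $\bar a_b^2$ over the strong blocks and the blocks with $b<b_0$. Inserting both cases into (16) gives
$$(1+\gamma)(1+\eta^2)\,\Sigma\ge J(1-o_P(1)).\tag{18}$$

**Step 5: Thresholding keeps the strength.** Let $\mathcal S=\{b:|\hat a_b|\ge b^{1/3}\}$. By (12) and (14), a strong block satisfies $\hat a_b\ge(1-\eta)\bar a_b\ge b^{1/3}$, so it lies in $\mathcal S$. A discarded block with $b<b_0$ has $|\hat a_b|\le b_0^{1/3}$. With (15), this gives
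$$\|\hat a_{\mathcal S}\|\ge(1-\eta)\sqrt\Sigma-O_P(1).$$
For $b\in\mathcal S$ with $b\ge b_0$, we have $|\hat a_b-a_b|\le\eta|\hat a_b|$. Hence $\|(\hat a-a)_{\mathcal S}\|\le\eta\|\hat a_{\mathcal S}\|+O_P(1)$. The $\chi_b$ are orthonormal, so
$$\langle w,r\rangle=\frac{\langle\hat a_{\mathcal S},a_{\mathcal S}\rangle}{\|\hat a_{\mathcal S}\|}\ge\|\hat a_{\mathcal S}\|-\|(\hat a-a)_{\mathcal S}\|\ge(1-\eta)^2\sqrt\Sigma-O_P(1).$$
By (11) and (18), with probability at least $1-2\delta'-o(1)$,
$$\langle w,r\rangle^2\ge(1-\gamma)J\ge(1-3\gamma)j_0=\mathcal I(\sqrt{1-3\gamma}\,r).$$
Since $\delta'$ was arbitrary, the theorem follows. $\square$

### B.5. Proof of Theorem 4.2 (Width)

Take any sequence of problems with $\Lambda_{1-\epsilon}\to\infty$. Condition (6) implies $1-\epsilon<1-6\gamma$. By (7),
$$\Lambda_{1-6\gamma}\ge\frac{1-6\gamma}{1-\epsilon}\,\Lambda_{1-\epsilon}.\tag{19}$$

**Step 1: The nearest direction learns a strong instrument.** Let $\psi=\psi(\theta)$ and $\Delta=\theta-\psi$, so that $|\sin\Delta|\le\gamma/2$. Let $M=\langle w,r\rangle$, where $w$ is the instrument at $\psi$. Given the grid, apply Theorem 4.1 with mean vector $\sqrt{1-2\gamma}\,r\cos\Delta$. Since $(1-3\gamma)(1-2\gamma)\cos^2\Delta\ge1-6\gamma$, with probability tending to one,
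$$M^2\cos^2\theta\ge\Lambda_{1-6\gamma}\to\infty.\tag{20}$$

**Step 2: Localization.** We have
$$\big(\langle w,T^{(3)}\rangle,\ \langle w,S_\psi\rangle\big)=M(\cos\Delta,\sin\Delta)+O_P(1).$$
So this pair can be written as $\hat M\big(\cos(\hat\theta-\psi),\sin(\hat\theta-\psi)\big)$, where $\hat M/M\to1$ in probability and $\hat\theta=\theta+O_P(1/|M|)$.

The numerator of $A_\psi(\phi)$ is then $\hat M\sin(\hat\theta-\phi)$, and its denominator is at most $\gamma^{-1/2}$. The second condition in (4) therefore confines $\mathcal C$ to within $O_P(1/|M|)$ of $\theta$, modulo $\pi$.

The distance from $\theta$ to the boundary of its grid cell is uniform on $[0,\pi/(2N)]$. Hence, with probability tending to one, $\psi(\phi)=\psi$ for every $\phi\in\mathcal C$.

**Step 3: Length.** Inside that cell, the denominator of (3) is at most $\sqrt{1+\gamma}$. The first condition in (4) places $\mathcal C$ in an arc around $\hat\theta$ of length
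$$(1+o_P(1))\,2z_{(1-\gamma)\alpha}\sqrt{1+\gamma}\,/\,|M|.$$
By (20), $\cos\phi/\cos\theta\to1$ in probability, uniformly on this arc. So the arc avoids $\pm\pi/2$, and on it the derivative of $\varsigma\tan\phi$ is $(1+o_P(1))\,\varsigma/\cos^2\theta$. Using $\varsigma/\cos\theta=\sigma_u/\sigma_e$ and (20), we obtain
$$|\mathrm{CI}|\le(1+o_P(1))\,\frac{2z_{(1-\gamma)\alpha}\sqrt{1+\gamma}\ \sigma_u}{\sigma_e\sqrt{\Lambda_{1-6\gamma}}}.$$
By (6) and (19), this is at most $W_{1-\epsilon}$ with probability tending to one. $\square$

### B.6. Proof of Theorem 4.3 (Optimality)

Work with the pair $(T,S)=(T_\theta,S_\theta)$. The rest of the data is ancillary and independent of this pair, so we treat it as external randomization. The law $P_{s,h}$ is the uniform mixture over $g$ of the model at $\big(\theta+\arctan h,\sqrt{s(1+h^2)}\,gr\big)$. When $|h\tan\theta|<1$, the effect at these points is
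$$\beta(h)=\beta_0+\varsigma\,\frac{\tan\theta+h}{1-h\tan\theta},\qquad\frac{d\beta(h)}{dh}=\frac{\sigma_u}{\sigma_e\cos\theta}\cdot\frac1{(1-h\tan\theta)^2}.\tag{21}$$

**Part (a).** Choose $k\in\big(\sqrt{(1+\epsilon/2)/(1+\epsilon)},\,1\big)$ and put $c=\Phi(z_\alpha)-\Phi(kz_\alpha)$. Then choose $H$ large and $\eta\in(0,1)$ small, so that $z_\alpha/H+H\sqrt\eta/2\le c$.

**Step 1: A regular sample size.** Set $s_0=1$ and $s_{i+1}=s_i+H^2/j(s_i)$. Stop at the first $i$ with $j(s_{i+1})\le(1+\eta)j(s_i)$. Such an $i$ exists because $j$ is bounded. Summing a geometric series gives $s_{i+1}\le1+2H^2/\{\eta j(1)\}$. Since $j(1)\ge\Lambda_1\ge C$, this is at most $1+\epsilon/2$ for large $C$.

Put $s=s_i$, $I=sj(s)$ and $h_0=H/\sqrt I$. For $|h|\le h_0$, we have $s(1+h^2)\le s_{i+1}$ and $|h|/\cos\theta\le H/\sqrt{\Lambda_1}$. By (21), for large $C$, all the corresponding parameters lie in $\mathcal N_\epsilon(\theta,r)$.

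**Step 2: Gaussian approximation.** Let $\hat r=\mathbb E[\sqrt sR\mid T]$, so that $\mathbb E\|\hat r\|^2=I$. Let $Q_h$ be the law with the same $T$-marginal and with $S\mid T\sim N(h\hat r,I_d)$. Under $P_{s,h}$, the log likelihood ratio of $Q_h$ to $P_{s,0}$ has mean $h^2I/2$. By (8) and (9), for $|h|\le h_0$,
$$\mathrm{KL}(P_{s,h}\|Q_h)=\tfrac12\int_s^{s+sh^2}\{j(t)-j(s)\}\,dt\le\eta H^2/2.$$
By Pinsker's inequality, the total variation distance is at most $H\sqrt\eta/2$.

**Step 3: Coverage of short sets.** Let $\mathcal H=\{|h|\le h_0:\beta(h)\in\mathrm{CS}\}$ if $|\mathrm{CS}|\le W_{1+\epsilon}$, and let $\mathcal H$ be empty otherwise. By (7), $\mathcal I(\sqrt{1+\epsilon}\,r)\ge I(1+\epsilon)/(1+\epsilon/2)$. With (21), this gives $|\mathcal H|\le\ell:=2kz_\alpha/\sqrt I$ for large $C$.

Under $Q_h$, condition on $T$, on the component of $S$ orthogonal to $\hat r$, and on the randomization. Their joint law does not depend on $h$. Suppose $\hat r\ne0$. What remains is one observation with density $p(\cdot-h)$, where $p$ is the $N(0,\|\hat r\|^{-2})$ density.

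At an observed value $t$ with $|t|\le h_0$,
$$\int_{\mathcal H}p(t-h)\,dh\le2\Phi(\ell\|\hat r\|/2)-1.$$
For $|t|>h_0$, this integral is at most $\ell\,p(|t|-h_0)$, which integrates to $\ell$ over such $t$. So the conditional coverage of $\mathcal H$, averaged over $|h|\le h_0$, is at most $2\Phi(\ell\|\hat r\|/2)-1+\ell/(2h_0)$. The same bound is immediate when $\hat r=0$.

The function $\Phi$ is concave on $[0,\infty)$, and $\mathbb E\|\hat r\|\le\sqrt I$. Therefore
$$\frac1{2h_0}\int_{-h_0}^{h_0}Q_h(h\in\mathcal H)\,dh\le2\Phi(kz_\alpha)-1+\frac{z_\alpha}H.$$

**Step 4: Combining.** Coverage of $\mathrm{CS}$ and Steps 2–3 give
$$2\Phi(z_\alpha)-1\le\sup_{|h|\le h_0}P_{s,h}\big(|\mathrm{CS}|>W_{1+\epsilon}\big)+2\Phi(kz_\alpha)-1+\frac{z_\alpha}H+\frac{H\sqrt\eta}2,$$
and the same inequality holds with the supremum replaced by the average over $h$. That average is therefore at least $c$. It is an average over points of $\mathcal N_\epsilon(\theta,r)$, which proves (a).

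**Part (b).** Take $s=1$, $c'=\min\{\epsilon,1-\alpha\}/4$ and $h_0=c'\cos\theta\,\min\{1,\Lambda_{1+\epsilon}^{-1/2}\}$. For $|h|\le h_0$, the last factor in (21) lies in $[1/2,2]$, and the parameters lie in $\mathcal N_\epsilon(\theta,r)$.

By (9) and Pinsker's inequality, $P_{1,h}$ is within $h_0\sqrt{j(1+\epsilon)}/2\le c'/2$ of $P_{1,0}$ in total variation. Hence $P_{1,0}(\beta(h)\in\mathrm{CS})\ge(1-\alpha)/2$ for every such $h$.

By Fubini's theorem, the fraction of $h\in[-h_0,h_0]$ with $\beta(h)\in\mathrm{CS}$ has mean at least $(1-\alpha)/2$ under $P_{1,0}$. It is therefore at least $(1-\alpha)/4$ with probability at least $(1-\alpha)/4$. On that event, (21) gives
$$|\mathrm{CS}|\ge\frac{(1-\alpha)\,h_0\,\sigma_u}{4\,\sigma_e\cos\theta}.$$
Since $P_{1,0}$ is an average over the points $(\theta,gr)$, part (b) follows after decreasing $c$. $\square$

### B.7. Proof of Corollary 5.1 (Rare and Weak Instruments)

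**Step 1: The exponent.** Let $p=\lfloor d^{1-\vartheta}\rfloor/d$ and $\ell(t)=d^{-q}\cosh(t\sqrt{2q\log d})$. With $\Upsilon$ as in Appendix B.2,
$$D(\mu)=d\int\Upsilon\big(p(\ell(t)-1)\big)\,\varphi(t)\,dt.$$
Here $\Upsilon(x)\asymp x^2$ for $|x|\le1$, and $\Upsilon(x)\asymp x\log(1+x)$ for $x\ge1$. The region $\ell\le2$ contributes $O(d^{1-2\vartheta})$.

Elsewhere, put $|t|=a\sqrt{2\log d}$. Then $\varphi(t)\asymp d^{-a^2}$ and $p\ell(t)\asymp d^{G(a)}$, where $G(a)=2a\sqrt q-q-\vartheta$. By Laplace's method, the exponent of $d$ in $D(\mu)$ is the maximum of the concave function
$$1-a^2+\min\{G(a),\,2G(a)\}.$$
In the three cases that define $\kappa$, the maximizer is $2\sqrt q$, $(\vartheta+q)/(2\sqrt q)$ and $\sqrt q$, respectively. At each of these points $\ell\to\infty$, and the value is $\kappa(\vartheta,q)>1-2\vartheta$.

So $D(\mu)=d^{\kappa(\vartheta,q)+o(1)}$. Proposition 2.4(b), with $\epsilon$ arbitrarily small, and continuity of $\kappa$ give
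$$\mathcal I(\sqrt s\,\mu)=d^{\kappa(\vartheta,sq)+o(1)}\qquad\text{for every fixed }s>0.\tag{22}$$
Part (a) now follows from $r=\mu/\sqrt{1-\rho^2}$ and Theorem 4.2.

**Step 2: An accurate two-stage estimator finds a strong instrument.** Let the first stage be $R=g\mu$ with $g$ uniform. Suppose the estimator has error $O_P(\delta_d)$ at $\beta_1\ne\beta_2$, where $\delta_d\to0$. We can write
$$y=\beta_0x+(\beta-\beta_0)\,\sigma_e\bar ZR+\varsigma\sigma_e\,\zeta'',$$
where $\zeta''\sim N(0,I_n)$ is independent of $(R,x)$, and the law of $(R,x)$ does not depend on $\beta$.

Given $(R,x)$ and the randomization, $\hat\beta$ is Gaussian with standard deviation $\varsigma\sigma_e\|\omega\|$. Hence $\|\omega\|=O_P(\delta_d)$. Using the same $(R,x,\zeta'')$ at both values of $\beta$ and subtracting gives $\sigma_e\langle\bar Z^\top\omega,R\rangle\to1$ in probability. Thus $\bar\omega=\bar Z^\top\omega/\|\omega\|$, set to zero if $\omega=0$, has norm at most one and satisfies
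$$\mathbb E\langle\bar\omega,R\rangle^2\gtrsim\delta_d^{-2}.$$
It depends only on $X$ and on randomness independent of $(R,X)$.

**Step 3: The first stage limits that strength.** Introduce an auxiliary vector $S=\sqrt\epsilon R+\zeta'$, so that $(X,S)\sim P_{1,\sqrt\epsilon}$ with $\mu$ in place of $r$. Under $P_{1,0}$, we have $\mathbb E\exp(\langle\bar\omega,S\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality and (9) give
$$\frac\epsilon4\,\mathbb E\langle\bar\omega,R\rangle^2\le\frac14\,\mathbb E\langle\bar\omega,S\rangle^2\le\frac\epsilon2\,\mathcal I(\sqrt{1+\epsilon}\,\mu)+\frac{\log2}2.$$
Therefore $\delta_d^{-2}=O\big(1+\mathcal I(\sqrt{1+\epsilon}\,\mu)\big)$ for every $\epsilon>0$. With (22), this proves (b).

If $\kappa(\vartheta,q)<0$, the right side is bounded for small $\epsilon$. This contradicts $\delta_d\to0$, and so rules out consistency. Finally, the divergence of $X$ from pure noise is at most $\mathcal I(\mu)/2\to0$. The rest of $x$ is independent of $X$, and its law does not depend on $\mu$. Pinsker's inequality completes the proof of (c). $\square$
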